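# How much search do backup plans need? Tight bounds for retrosynthesis with independent reactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrosynthesis algorithms propose reactions which may fail in the laboratory. Tripp et al. (2024) therefore proposed to maximize the probability that at least one discovered plan works, and designed the retro-fallback algorithm for this purpose. We ask how many expansions are needed to come within $\varepsilon$ of the best possible search of $L$ expansions, when reactions fail independently and no informative heuristic is available. On AND/OR trees we give an algorithm which needs at most $(L/\varepsilon)^\gamma$, where $\gamma>1$ solves $\sum_i p_i^\gamma=1$ for the feasibility probabilities $p_i$ of a molecule's reactions. For small $\varepsilon$ and large $L$, this is optimal up to a constant factor for deterministic algorithms and a polylogarithmic factor for randomized ones. On graphs with bounded branching, a common feasibility probability and more than one feasible reaction expected from a full expansion, the answer for fixed small $\varepsilon$ rises to $\exp(\Theta(L/\log L))$. Finally, we examine the conjecture that retro-fallback has a better worst case than retro\*. With exact expectations and optimistic heuristics, it holds on sufficiently branching trees with two-reactant steps. It fails on graphs, where retro-fallback can run forever without finding a plan.

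## 1 Introduction

Retrosynthesis planners work backwards from a target molecule, repeatedly asking a reaction model how a molecule could be made. Some of the proposed reactions will not work, so a useful planner must find backup plans. Tripp et al. (2024) measured this by the *successful synthesis probability* (SSP), and showed experimentally that their algorithm, retro-fallback, attains higher SSP than retro\* (Chen et al., 2020) for the same number of model calls.

However, experiments do not show how much room for improvement remains. Their hardness theorem concerns evaluating SSP on a known graph, not discovering the graph. They also conjectured, in their appendix on future work, that retro-fallback has a better worst case than retro\*.

In this paper we study both questions for independent reactions. First, in section 3 we prove lower bounds for all search algorithms, including a tight description of the cost of shared intermediates. Next, in section 4 we present *retro-level*, an algorithm without parameters which meets the deterministic lower bound on trees. Its guarantee does not depend on the number of reactants per reaction. Finally, in section 6 we construct examples which decide the conjecture under our metric.

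The table shows the results for the constant independent model of Tripp et al. (up to 50 reactions per molecule, each feasible with probability $1/2$), with up to two reactants per reaction. Entries are worst-case numbers of expansions needed to match the best $L$-expansion search within a fixed small $\varepsilon$. The two existing algorithms use optimistic heuristics, and retro-fallback uses exact expectations.

| Algorithm | Trees | General graphs |
|---|---|---|
| Best deterministic | $\Theta(L^{\log_2 50})$, exponent $5.643\ldots$ | $\exp(\Theta(L/\log L))$ |
| Retro-fallback | between $\Omega(L^{6.643})$ and $O(L^{6.644})$ | infinite |
| Retro\* | at least $\exp(\Omega(L^{0.15}))$ | finite |

## 2 Background: searching for backup plans

An *instance* is a possibly infinite AND/OR graph with a target molecule $m_\star$ and an inventory of buyable molecules. Each molecule is the product of finitely many reactions. Each reaction $r$ has one product, finitely many reactants (at least one), and a feasibility probability $p_r\in(0,1)$. **Feasibility outcomes are independent throughout.** Edges point from products to reactions and from reactions to reactants. A *tree instance* is one in which this graph is a tree rooted at $m_\star$.

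A *plan* for a molecule is an acyclic subgraph rooted there which contains at most one reaction for each of its molecules, and all reactants of its reactions. It is *successful* if its reactions are feasible and its leaves are buyable. A molecule is *reached* if some path of feasible reactions leads to it from the target.

*Expanding* a molecule reveals its reactions, their probabilities, their reactants, and which reactants are buyable. Initially only $m_\star$ is visible. Buyable molecules are never expanded, and the other visible unexpanded molecules form the *frontier*. A *search* is a finite set $S$ of molecules which can be expanded in some order. Its value $\mathrm{SSP}(S)$ is the probability that the revealed graph contains a successful plan for $m_\star$.

Call a plan *partial* if each leaf is buyable or on the frontier. We need the following descriptions of the existing algorithms.

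**Retro-fallback** expands a frontier molecule maximizing a score $\alpha$, which depends on a heuristic $h$ with values in $[0,1]$. We take the expectation defining $\alpha$ exactly. On a tree with the optimistic heuristic $h\equiv1$, the definition of Tripp et al. becomes
$$\alpha(m)=\mathbb P[\text{no revealed plan for }m_\star\text{ succeeds, and }m\text{ is on a feasible partial plan for }m_\star].$$
On an acyclic graph of single-reactant reactions, for any $h$, it becomes
$$\alpha(m)=h(m)\,\mathbb P[\text{no revealed plan for }m_\star\text{ succeeds, and }m\text{ is reached in the revealed graph}].$$

**Retro\*** is configured as in their experiments, with reaction costs $-\log p_r$, and runs on the graph unrolled into a tree. With the optimistic (zero) heuristic, it finds a cheapest partial plan for $m_\star$ among those containing a frontier molecule, and expands a frontier molecule of that plan.

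Our results hold for every tie-breaking rule.

## 3 Limits on all search algorithms

### 3.1 Evaluation metric: the cost of matching the best search

Let $\mathrm{OPT}_L=\max_{|S|\le L}\mathrm{SSP}(S)$. This is what $L$ expansions could achieve with full knowledge of the instance. Let $\mathrm{SSP}_N$ be an algorithm's SSP after $N$ expansions, or at termination if it stops sooner. The algorithm's *cost* $N(L,\varepsilon)$ on a class of instances is the least $N$ such that
$$\mathbb E[\mathrm{SSP}_N]\ge \mathrm{OPT}_L-\varepsilon$$
on every instance in the class.

In our lower bounds the algorithm may know $L$, $\varepsilon$ and the class, and may use unlimited computation. It recognizes molecules it has already seen, but otherwise learns only through expansions.

### 3.2 A lower bound for trees

A *profile* is a list $p_1,\dots,p_b\in(0,1)$ with $\sum_i p_i>1$. An instance has this profile if every molecule has at most $b$ reactions, the $i$-th having probability $p_i$. This covers both constant and rank-based feasibility. The *exponent* of the profile is the unique $\gamma>1$ with
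$$\sum_{i=1}^b p_i^\gamma=1 .$$
The *constant profile* $(b,p)$ has all $p_i=p$. It satisfies $bp>1$ and $\gamma=\log b/\log(1/p)$.

**Theorem 3.1.** *For every profile there are $c,C,\varepsilon_0>0$ such that the following holds whenever $0<\varepsilon\le\varepsilon_0$ and $L\ge C\log(L/\varepsilon)$. On single-reactant tree instances with this profile, every deterministic algorithm has cost at least $c(L/\varepsilon)^\gamma$, and every randomized algorithm has cost at least*
$$c\left(\frac{L}{\varepsilon\log(L/\varepsilon)}\right)^{\gamma}.$$

The proof is in Appendix A.1. The idea is that many plans with success probability about $\varepsilon/L$ can jointly contribute $\varepsilon$, and there are about $(L/\varepsilon)^\gamma$ places to hide them.

### 3.3 The cost of shared intermediates

Call a molecule of a search $S$ *shared* if it is a reactant of at least two reactions whose products lie in $S$. Let $\mathrm{OPT}_{L,k}$ be the best SSP of a search with at most $L$ molecules, at most $k$ of them shared. Let $N^*(L,k,\varepsilon)$ be the least cost of a randomized algorithm when $\mathrm{OPT}_{L,k}$ replaces $\mathrm{OPT}_L$.

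**Theorem 3.2.** *Consider all instances with constant profile $(b,p)$ and at most $a$ reactants per reaction. Fix a sufficiently small $\varepsilon>0$. For all sufficiently large $L$ and all $2\le k\le L$,*
$$\log N^*(L,k,\varepsilon)=\Theta\left(\frac{k}{\log k}\,\log\frac{2L}{k}\right),$$
*with constants depending only on $a,b,p,\varepsilon$. Breadth-first search attains the upper bound. The lower bound holds on acyclic single-reactant instances.*

The proof is in Appendix A.2. Bounded $k$ gives polynomial cost, while $k=L$ (no restriction) gives $\exp(\Theta(L/\log L))$. Every individual plan in the hard instances is a path, so the difficulty comes entirely from sharing *between* plans.

## 4 Retro-level: an optimal algorithm for trees

### 4.1 Ingredients: prices and levels

The lower bound uses only single-reactant reactions. With $a$ reactants per reaction the tree is larger by a factor $a^j$ at depth $j$, so matching the bound requires a careful division of effort among reactants.

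We first arrange the reactants of each reaction as the leaves of a binary tree, whose internal nodes we call *pair nodes*. A molecule then has one child $u_i$ for each reaction: the top pair node, or the reactant itself if there is only one. We write $p_i$ for that reaction's probability.

A *selection* at a node $v$ is a finite set $S$ of non-buyable molecules in its subtree, closed under taking molecule ancestors within that subtree. It is *known* if all its molecules have been expanded. Its failure probability $q_v(S)$ is defined recursively. At a molecule, $q_m(\emptyset)$ is $0$ if $m$ is buyable and $1$ otherwise. In the remaining cases, writing $q_i$ for the failure probability of the part of $S$ at child $u_i$,
$$q_m(S)=\prod_i(1-p_i+p_iq_i)\quad(m\in S),\qquad q_v(S)=q_2+(1-q_2)q_1\quad(v\text{ a pair node}).\tag{1}$$
Selections at $m_\star$ are exactly searches, and $q_{m_\star}(S)=1-\mathrm{SSP}(S)$.

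Now charge one unit per expansion and a *price* $\lambda\ge0$ for failure:
$$V_v(\lambda)=\min_S\big(|S|+\lambda q_v(S)\big),\qquad \hat V_v(\lambda)=\min_{S\text{ known}}\big(|S|+\lambda q_v(S)\big).$$
The minima exist because there are finitely many selections of each size. Both functions are continuous and non-decreasing, and $0\le V_v(\lambda)\le\hat V_v(\lambda)\le\lambda$. The algorithm can compute $\hat V_v$, but not $V_v$.

Each visible node receives a *level* $g_v$, below which the two functions will be guaranteed to agree, and the corresponding price
$$\mu_v=\min\{\lambda:\hat V_v(\lambda)\ge g_v\}.$$
We use the convention $\min\emptyset=\infty$. Levels are computed bottom-up. For molecules,
$$g_m=\begin{cases}\infty& m\text{ buyable},\\ 1& m\text{ on the frontier},\\ 1+\min_i g_{u_i}/p_i& m\text{ expanded}.\end{cases}\tag{2}$$
For a pair node,
$$\theta_v=\min(\mu_{u_1},\mu_{u_2}),\qquad g_v=\hat V_{u_1}(\theta_v)+\hat V_{u_2}(\theta_v),\tag{3}$$
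with $g_v=\infty$ if $\theta_v=\infty$.

### 4.2 Retro-level: the full algorithm

**Algorithm 1 (retro-level).** Repeat the following steps.

1. Compute $\hat V$, $g$ and $\mu$ bottom-up. Stop if $g_{m_\star}=\infty$.
2. Descend from $m_\star$. At an expanded molecule, move to a child attaining the minimum in (2). At a pair node, move to a child with $\mu_{u_i}=\theta_v$.
3. Expand the molecule where the descent ends.

The descent visits only nodes of finite level, so it ends on the frontier. To represent $\hat V_v$, we store the least failure probability of a known selection of each size. Equation (1) gives these tables by dynamic programming, so an iteration takes a number of arithmetic operations polynomial in the size of the revealed tree.

**Theorem 4.1.** *Let $\gamma\ge1$, and consider a tree instance in which the reactions of every molecule satisfy $\sum_i p_i^\gamma\le1$. For all $N$ and $L$, retro-level satisfies*
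$$\mathrm{OPT}_L-\mathrm{SSP}_N\ \le\ (1-\mathrm{SSP}_N)\,\frac{L}{(N+1)^{1/\gamma}}.$$
*In particular, its cost is at most $(L/\varepsilon)^\gamma$.*

The proof is in Appendix A.3. The algorithm is not told $L$, $\varepsilon$ or $\gamma$. The bound also remains informative when failure is rare: for $N\ge(L+L/\delta)^\gamma$, the failure probability is at most $(1+\delta)(1-\mathrm{OPT}_L)$.

## 5 Related work

Our objective and feasibility model come from Tripp et al. (2024). The guarantees for retro\* (Chen et al., 2020) and its multi-objective extension (Hastedt et al., 2026) concern additive costs of individual plans. Recent work on network reliability (Feng et al., 2026) approximates the connection probability of a graph given in full.

Mechanistically, retro-level is closest to Levin tree search (Orseau et al., 2018). Without pair nodes, (2) unrolls to the slenderness cost of Orseau et al. (2024), with feasibility probabilities in place of a policy. Lemma A.4 adapts their self-counting property. Their bounds concern reaching one goal node. The additions here are rule (3) and the proof that levels control the joint success probability of many overlapping AND/OR plans. Taking minima at OR nodes and sums at AND nodes recalls proof-number search (Allis et al., 1994), and $V_v$ is analogous to the objective of cost-complexity pruning (Breiman et al., 1984).

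Exponents of the form $\log b/\log(1/p)$ also occur in deterministic discounted planning, with $p$ the discount factor (Hren & Munos, 2008). Bubeck & Munos (2010) study minimax rates with stochastic rewards. In both works the benchmark is one action sequence.

Our constructions use three classical ideas: the second moment method for percolation on trees (Lyons, 1992), bundles which carry a signal through unreliable components (von Neumann, 1956), and amplification by recursive composition (Moore & Shannon, 1956; Valiant, 1984).

## 6 Comparing retro-fallback and retro\*

### 6.1 How close to optimal are they on trees?

**Theorem 6.1.** *Consider tree instances with constant profile $(b,p)$ and at most $a$ reactants per reaction. Give both algorithms their optimistic heuristics.*

1. *Retro-fallback has cost at most $2(L/\varepsilon)^{\gamma_+}$, where $\gamma_+=\log(ab)/\log(1/p)$.*
2. *Suppose $x\in(0,1]$ satisfies $1-(1-px^a)^b\ge x$. For sufficiently small $\varepsilon$ and $L\ge C\log(L/\varepsilon)$, with $C$ a sufficiently large constant, retro-fallback has cost $\Omega((L/\varepsilon)^{\gamma_-})$, where $\gamma_-=\log(ab)/\log(1/(px^{a-1}))$.*
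3. *Suppose $a\ge2$ and $x\in(0,1]$ satisfies $1-(1-px^2)^b\ge x$. For $\varepsilon<px$ and large $L$, retro\* has cost at least $\exp(\Omega(L^{1/\log_2(2b)}))$.*

The proof is in Appendix A.4. For $b=50$, $p=1/2$ and $a=2$, we can take $x=1-10^{-6}$. Both $\gamma_-$ and $\gamma_+$ then lie in $(6.643,6.644)$, so retro-fallback loses almost exactly a factor $L/\varepsilon$ against retro-level. The condition in part 3 holds for $p=1/2$ and every $b\ge5$, with $x=0.9$.

### 6.2 Is retro-fallback also better on graphs?

Retro\* has finite cost on graphs with a constant profile and at most $a$ reactants per reaction. Indeed, each plan with buyable leaves in a search of size $L$ unrolls to at most $La^L$ reactions. Until all these plans are revealed, retro\* expands only molecules of depth at most $La^L$, and the number of those is bounded in terms of $a,b,L$. Retro-fallback has no such guarantee.

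**Theorem 6.2.** *For every constant profile $(b,p)$ and every $h_0\in(0,1]$, there are an infinite acyclic single-reactant instance and a finite $L$ such that*
$$\mathrm{OPT}_L\ge1-(1-p+1/b)^{b-1},$$
*while retro-fallback has $\mathrm{SSP}_N=0$ for every $N$, under every heuristic with values in $[h_0,1]$.*

The proof is in Appendix A.5. For $b=50$ and $p=1/2$, the missed SSP exceeds $1-10^{-13}$. Taking $h_0=0.1$ covers both heuristics tested by Tripp et al.

## 7 Discussion, limitations, and future work

For independent reactions, the deterministic worst-case cost of finding backup plans on trees is $\Theta((L/\varepsilon)^\gamma)$ in the range of Theorem 3.1. Unrestricted sharing of intermediates rules out any polynomial guarantee.

These are worst-case results on abstract reaction graphs, and an informative heuristic may do much better on real molecules. We analysed retro-fallback with exact expectations, so our results do not cover its finite-sample implementation. Independence cannot simply be dropped from Theorem 4.1. If all reactions succeed or fail together, a single path of length $L$ has constant SSP and can be hidden in an exponentially large tree.

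Two questions remain: the polylogarithmic gap for randomized algorithms on trees, and which weak correlations still permit polynomial cost.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

Constants in this subsection depend only on the profile. Let $p_{\min}$ and $p_{\max}$ be its extreme entries.

**The hard trees.** Start with the infinite single-reactant tree in which every molecule has all $b$ reactions. Let $\pi(v)$ be the product of the probabilities on the path to molecule $v$. For $t\in(0,1)$, form $T_t$ by cutting every path at its first molecule with $\pi\le t$. These molecules are the *tips*. Each tip is either *live*, with one reaction whose reactant is buyable, or *dead*, with no reactions. No molecule of $T_t$ itself is buyable.

Every tip $w$ has $p_{\min}t<\pi(w)\le t$, and its path contains at most
$$D_t=2+\frac{\log(1/t)}{\log(1/p_{\max})}$$
molecules. Put $\nu(v)=\pi(v)^\gamma$. Since $\sum_i p_i^\gamma=1$, this is a probability distribution on the tips, and $\nu(v)$ is the mass of the tips in the subtree of $v$. We need two estimates:
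$$\sum_v\frac{\nu(v)^2}{\pi(v)}\le\sum_{j\ge0}\Big(\sum_i p_i^{2\gamma-1}\Big)^j=O(1),\tag{4}$$
$$\sum_v\nu(v)\sqrt{\frac t{\pi(v)}}=\sum_{w\text{ tip}}\nu(w)\sum_{v\text{ on the path to }w}\sqrt{\frac t{\pi(v)}}\le\frac{p_{\min}^{-1/2}}{1-\sqrt{p_{\max}}}.\tag{5}$$
The series in (4) converges because $2\gamma-1>\gamma$.

**A second moment bound.** Let $\kappa:T_t\to(0,1]$ equal $1$ at the root and be non-increasing along paths. Retain each step $u\to v$ independently with probability $\kappa(v)/\kappa(u)$. A molecule is *kept* if its whole path is retained. Define
$$X=\sum_{w\text{ tip}}\frac{\nu(w)}{\kappa(w)\pi(w)}\mathbf 1[w\text{ is kept and reached}].$$
Then $\mathbb EX=1$. An ordered pair of tips $w,w'$ with last common ancestor $v$ contributes $\nu(w)\nu(w')/(\kappa(v)\pi(v))$ to $\mathbb EX^2$. By Cauchy–Schwarz, every $Y$ with $0\le Y\le X$ and $\mathbb EY\ge1/2$ therefore satisfies
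$$\mathbb P[Y>0]\ge\frac1{4\,\mathbb EX^2},\qquad \mathbb EX^2\le\sum_v\frac{\nu(v)^2}{\kappa(v)\pi(v)}.\tag{6}$$

**Lemma A.1.** *There is $c_0\in(0,1]$ such that, if the live tips have $\nu$-mass at least $1/2$ and $2D_t\le L\le1/t$, then $\mathrm{OPT}_L\ge c_0tL$.*

*Proof.* Take $\kappa(v)=\min\{1,\nu(v)/\sqrt{t\pi(v)}\}$. By (5), the expected number of kept molecules is $O(1/t)$. Since $1/\kappa\le1+\sqrt{t\pi}/\nu$, estimates (4) and (5) give $\mathbb EX^2=O(1)$.

Apply (6) with $Y$ the part of $X$ contributed by live tips. The kept set is a search whose expected SSP is at least a constant $c'>0$. By Markov's inequality, there is a constant $C'$ such that its size exceeds $C'/t$ with probability at most $c'/2$. Hence some search $S$ has $|S|\le C'/t$ and $\mathrm{SSP}(S)\ge c'/2$.

List $S$ in depth-first preorder and cut the list into consecutive blocks of $\lceil L/2\rceil$ molecules, the last possibly shorter. Add to each block the ancestors of its first molecule. Subtrees are contiguous in preorder, so each enlarged block is closed under ancestors. It is therefore a search, of size at most $\lceil L/2\rceil+D_t-1\le L$.

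There are at most $(1+2C')/(tL)$ blocks. Every plan in $S$ with a buyable leaf is a path through one tip, and is revealed by the enlarged block of that tip. A union bound shows that some enlarged block has SSP at least $c'tL/(2+4C')$. ∎

Below we take $\varepsilon_0\le1/e$ small enough, and $C\ge1$ large enough that $3D_t\le C\log(L/\varepsilon)$ whenever $t\ge\varepsilon/L$.

**Deterministic algorithms.** Set $t=2\varepsilon/(c_0L)$, so that $2D_t\le L\le1/t$. Run the algorithm for $N\le t^{-\gamma}/2$ expansions with all tips dead. The tips it expands have mass at most $Nt^\gamma\le1/2$. Now make every other tip live. The run is unchanged and has SSP zero, whereas $\mathrm{OPT}_L\ge2\varepsilon$ by Lemma A.1. The cost therefore exceeds $t^{-\gamma}/2$.

**Randomized algorithms.** Put $M=L/(C\log(L/\varepsilon))\ge1$, and consider $t$ with $\varepsilon/L\le t<1/M$. Make each tip $w$ live independently with probability $M\nu(w)\le1$.

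Use (6) with $\kappa=M\nu$ on tips and $\kappa=1$ elsewhere, identifying kept tips with live ones. By (4),
$$\mathbb EX^2\le O(1)+\frac1{Mp_{\min}t}=O\Big(\frac1{Mt}\Big).$$
Let $Y=X\cdot\mathbf 1[\text{at most }2M+1\text{ tips are live}]$. Given that one tip is live and reached, the expected number of other live tips is at most $M$. Markov's inequality gives $\mathbb EY\ge1/2$.

When at most $2M+1$ tips are live, all their paths fit in a search of size $3MD_t\le L$. Thus $\mathbb E\,\mathrm{OPT}_L\ge\mathbb P[Y>0]\ge c_1Mt$ for a constant $c_1\in(0,1]$.

Given the past, each tip the algorithm expands is live with probability at most $Mt^\gamma$, and a live tip adds at most $t$ to its SSP. Hence $\mathbb E\,\mathrm{SSP}_N\le NMt^{\gamma+1}$. Choose $t=4\varepsilon/(c_1M)$, which lies in the permitted range. If $N\le c_1t^{-\gamma}/2$, the expected gap is at least $c_1Mt/2=2\varepsilon$. Some fixed instance then has at least this gap. ∎

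### A.2 Proof of Theorem 3.2

**Upper bound.** Fix a search $S$ with at most $L$ molecules and at most $k$ shared ones. Measure distance from the target by the number of reactions on a shortest path through $S$. Put
$$\ell=\left\lceil\frac{\log(2L/k)}{\log(1/p)}\right\rceil ,$$
and divide $S$ into *slabs* of $\ell+1$ consecutive distances. Let slab $j$ have $n_j$ molecules, of which $k_j$ are shared. Call it *blocked* if both of the following hold:

1. Every reaction producing one of its shared molecules is infeasible.
2. There is no feasible path of $\ell$ reactions through distinct unshared molecules of the slab.

A path as in condition 2 is determined by its last molecule, so there are at most $n_j$ candidates. Harris's inequality (1960) states that decreasing events of independent binary variables are positively correlated. Since $p^\ell\le k/(2L)\le1/2$, it gives
$$\mathbb P[\text{slab }j\text{ is blocked}]\ge(1-p)^{bk_j}(1-p^\ell)^{n_j}\ge e^{-y_j},\qquad y_j=bk_j\log\frac1{1-p}+\frac{kn_j}L .$$
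We have $\sum_jy_j\le C_1k$, where $C_1=1+b\log\frac1{1-p}$. Different slabs depend on disjoint sets of reactions. By Jensen's inequality, the probability that none of the first $J$ slabs is blocked is at most
$$\exp\Big(-\sum_{j<J}e^{-y_j}\Big)\le\exp\big(-Je^{-C_1k/J}\big).$$
Take $J=\lceil C_2k/\log k\rceil$ with $C_2=\max\{2C_1,\log(1/\varepsilon)\}$. The bound is then at most $\exp(-C_2\sqrt k/\log k)\le\varepsilon$.

Suppose a successful plan revealed by $S$ makes a molecule at distance at least $J(\ell+1)$, and follow its path to that molecule. Distance increases by at most one per reaction. So, for each of the first $J$ slabs, the first molecule at the slab's largest distance and its $\ell$ predecessors all lie in the slab. Each has a feasible reaction. If any of them is shared, condition 1 fails, and otherwise condition 2 fails. Thus none of these slabs is blocked.

Discarding the molecules at distance at least $J(\ell+1)$ therefore loses at most $\varepsilon$. Breadth-first search expands all the others within $(ab)^{J(\ell+1)}$ expansions. This proves the upper bound.

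**Reliable chains.** For the lower bound, all reactions have one reactant. Given a height $H$, put
$$d=\left\lfloor\frac{H\log(bp)}{2\log(1/p)}\right\rfloor .$$
A *fan* is a complete $b$-ary tree of molecules of height $H$, with each leaf continued by a path of $d$ further molecules. The last molecule of each path has one reaction, called an *exit*. A fan has at most $W(H)=(d+2)b^H$ molecules.

Take integers $s_0=1$ and $s_j\le s_{j+1}\le2s_j$. A *chain* of length $D$ has bundles of molecules $U_0,\dots,U_D$, where $|U_0|=1$ and $|U_j|=2s_j$ for $j\ge1$. For $j<D$, each molecule of $U_j$ is the root of its own fan. A *wiring* assigns to each exit of these fans a reactant in $U_{j+1}$. We also allow infinite chains.

**Lemma A.2.** *There are $H_0$ and $c>0$, depending only on $b$ and $p$, such that every chain with $H\ge H_0$ has $d\ge1$ and admits a wiring for which*
$$\mathbb P[\text{for every }j,\text{ at least }s_j\text{ molecules of }U_j\text{ are reached from }U_0]\ge\prod_{j<D}(1-e^{-cs_j})^2 .$$

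*Proof.* Call an exit *open* if it and the path to it from its fan's root are feasible. The number $Z$ of open exits in a fan has mean
$$z=b^Hp^{H+d+1}\ge p(bp)^{H/2}.$$
Ordered pairs of distinct exits whose paths separate at depth $i$ contribute at most $z^2(bp)^{-i}$ to $\mathbb EZ^2$. Thus $\mathbb EZ^2\le z+Az^2$, where $A=(1-1/(bp))^{-1}$. For $z\ge1$, the Paley–Zygmund inequality gives
$$\mathbb P[Z\ge z/2]\ge\beta:=\frac1{4(1+A)}.$$
Choose $H_0$ so that $d\ge1$ and $z\ge24/\beta$ for all $H\ge H_0$, and put $c=\beta/8$.

Wire all exits independently and uniformly at random. Condition on the stages before $U_j$, and suppose at least $s_j$ molecules of $U_j$ are reached. By the Chernoff bound, with probability at least $1-e^{-cs_j}$, at least $\beta s_j/2$ of their fans have $Z\ge12/\beta$. This gives at least $6s_j\ge3s_{j+1}$ open exits.

The probability that their reactants all lie in some half of $U_{j+1}$ is at most
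$$\binom{2s_{j+1}}{s_{j+1}}2^{-3s_{j+1}}\le2^{-s_{j+1}}\le e^{-cs_j}.$$
Multiplying over $j$ proves the bound on average over wirings, and hence for some wiring. ∎

Write $c_*=\prod_{i\ge1}(1-e^{-ci})^2>0$.

**Hiding a chain.** Take a chain of finite length $D$ with $s_j=\min\{j+1,s\}$, where $s=\lceil\log(2D)/c\rceil$. The bound in Lemma A.2 is at least $c_*(1-1/(2D))^{2D}\ge c_*/4$.

In every fan, replace each length-$d$ path by a complete binary tree of height $d$. Each exit now has one copy for every $\sigma\in\{0,1\}^d$. Give each bundle $2^d$ child bundles, and connect the copies with index $\sigma$ to child $\sigma$ using the wiring of Lemma A.2. Continue for $D$ stages, with the molecule of $U_0$ as the target.

There are $2^{dD}$ final bundles, each at the end of a copy of the chain. Mark one uniformly at random. Give each of its molecules a reaction with a buyable reactant, and give the other final bundles no reactions.

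The reachable part of the marked chain is a search with SSP at least $pc_*/4$. It has at most $2s(D+1)W(H)$ molecules, of which at most $2sD$ are shared. An algorithm learns nothing about the mark except by expanding molecules of final bundles, one bundle at a time. So its SSP after $N$ expansions is positive with probability at most $N2^{-dD}$. For $\varepsilon\le pc_*/8$, matching this search requires
$$N\ge(pc_*/8)\,2^{dD}.$$

Choose $D$ largest with $2s(D+1)\le k/W(H_0)$, and $H$ largest with $W(H)\le W(H_0)L/k$. Then $H\ge H_0$, and the search has at most $L$ molecules and at most $k$ shared ones. For $k$ above a sufficiently large constant $k_0$, we have $D=\Omega(k/\log k)$ and $d=\Omega(\log(2L/k))$, which proves the lower bound.

For $2\le k\le k_0$ the required bound is $\log N=\Omega(\log L)$. This follows from Theorem 3.1, since trees have no shared molecules. ∎

### A.3 Proof of Theorem 4.1

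**Lemma A.3 (levels are sound).** *If $V_v(\lambda)<g_v$, then every selection attaining $V_v(\lambda)$ is known. Consequently,*
$$\mu_v=\min\{\lambda:V_v(\lambda)\ge g_v\},\qquad V_v(\lambda)=\hat V_v(\lambda)\ \text{ for }\lambda\le\mu_v,\tag{7}$$
*and $V_v(\mu_v)=g_v$ when $\mu_v<\infty$.*

*Proof.* The consequences follow from the first claim, $V_v\le\hat V_v$ and continuity. We prove the first claim bottom-up. Let $S$ attain $V_v(\lambda)<g_v$, with parts $S_i$ and failure probabilities $q_i$ at the children.

*Buyable or frontier molecule.* In the first case only the empty selection exists. In the second, $|S|<1$. Either way $S$ is empty, and hence known.

*Expanded molecule.* Assume $S\neq\emptyset$. Fix $i$ and put $z=\lambda\prod_{j\ne i}(1-p_j+p_jq_j)$. By (1),
$$V_v(\lambda)=1+\sum_{j\ne i}|S_j|+(1-p_i)z+\big(|S_i|+p_iz\,q_i\big).$$
Only the last bracket depends on $S_i$. So $S_i$ is optimal at price $p_iz$, and the bracket equals $y:=V_{u_i}(p_iz)\le p_iz$. It follows that
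$$V_v(\lambda)\ge1+(1-p_i)\frac y{p_i}+y=1+\frac y{p_i}.$$
Since $V_v(\lambda)<g_v\le1+g_{u_i}/p_i$, we get $y<g_{u_i}$. By induction $S_i$ is known. This holds for every $i$, so $S$ is known.

*Pair node.* Suppose $S$ is not known. By symmetry, assume $S_1$ is not known. With $\lambda_1=\lambda(1-q_2)$, equation (1) gives
$$V_v(\lambda)=\big(|S_1|+\lambda_1q_1\big)+\big(|S_2|+\lambda q_2\big).$$
Thus $S_1$ is optimal at price $\lambda_1$, and induction forces $V_{u_1}(\lambda_1)\ge g_{u_1}$. Hence $\lambda\ge\lambda_1\ge\mu_{u_1}\ge\theta_v$. Using (7) for both children,
$$V_v(\lambda)\ge V_{u_1}(\theta_v)+V_{u_2}(\theta_v)=g_v,$$
a contradiction. ∎

By (7), $\mu_v$ is a non-decreasing function of $g_v$, and this function does not change during the search. Also, at a pair node with $\theta_v<\infty$,
$$g_v=V_{u_1}(\theta_v)+V_{u_2}(\theta_v).\tag{8}$$
So the level of every internal node is a fixed non-decreasing function of its children's levels. Expanding a molecule cannot lower its own level. Therefore **$g_v$ and $\theta_v$ never decrease during the search.**

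**Lemma A.4 (levels count expansions).** *Suppose an iteration descends through $v$, and let $g_v$ be its level during that descent. At the end of the iteration, at most $g_v^\gamma$ molecules in the subtree of $v$ have been expanded.*

*Proof.* We use induction over iterations and, within an iteration, upwards along the descent. At the frontier molecule, the count and the level both equal $1$.

Otherwise, let $e_i$ be the level of child $u_i$ during the most recent descent through it, including the current one. Put $e_i=0$ if there was none. By induction, the subtree of $u_i$ contains at most $e_i^\gamma$ expanded molecules.

If $v$ is a molecule, its level during that most recent descent was $1+e_i/p_i$. Monotonicity gives $e_i\le p_i(g_v-1)$, which also holds when $e_i=0$. The count is therefore at most
$$1+(g_v-1)^\gamma\sum_ip_i^\gamma\le1+(g_v-1)^\gamma\le g_v^\gamma .$$

If $v$ is a pair node, then $\mu_{u_i}=\theta_v$ during every descent into $u_i$. By Lemma A.3, a non-zero $e_i$ equals $V_{u_i}$ evaluated at the value $\theta_v$ had then. Monotonicity gives $e_i\le V_{u_i}(\theta_v)$ for the current $\theta_v$. By (8), the count is at most
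$$e_1^\gamma+e_2^\gamma\le(e_1+e_2)^\gamma\le g_v^\gamma .\qquad∎$$

**Completing the proof.** Put $F=1-\mathrm{SSP}_N$ and $F^*=1-\mathrm{OPT}_L$. Let $V,\hat V,g,\mu$ refer to the target after $N$ expansions, or at termination. Every known selection fails with probability at least $F$. So for every $\lambda$,
$$\lambda F\le\hat V(\lambda),\qquad V(\lambda)\le L+\lambda F^* .$$

If $\mu=\infty$, which includes the case of termination, then $V=\hat V$ everywhere. Letting $\lambda\to\infty$ gives $F\le F^*$.

Otherwise $g$ is finite, and Lemma A.4 applied to the next iteration gives $N+1\le g^\gamma$. Since $V(\mu)=\hat V(\mu)=g$, we have $\mu F\le g\le L+\mu F^*$. Hence
$$gF\le LF+\mu FF^*\le LF+gF^*,$$
and so $F-F^*\le FL/g\le FL/(N+1)^{1/\gamma}$. Taking $N=\lfloor(L/\varepsilon)^\gamma\rfloor$ gives the cost bound. ∎

### A.4 Proof of Theorem 6.1

**Part 1.** Let $S$ attain $\mathrm{OPT}_L$, and suppose the current gap exceeds $\varepsilon$. With probability greater than $\varepsilon$, the search $S$ contains a successful plan while the revealed tree does not. Truncating such a plan at its unexpanded molecules gives a feasible partial plan with a frontier leaf in $S$. Hence some frontier molecule has $\alpha>\varepsilon/L$.

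A molecule at depth $j$ has $\alpha\le p^j$. So, while the gap exceeds $\varepsilon$, retro-fallback expands only at depths below $\log(L/\varepsilon)/\log(1/p)$. There are at most $2(L/\varepsilon)^{\gamma_+}$ molecules at those depths.

**Part 2.** Give the target two single-reactant reactions. The first leads to the tree $T_t$ of Appendix A.1, with all tips live and $t=2\varepsilon/(pc_0(L-1))$. Lemma A.1, applied with budget $L-1$, gives $\mathrm{OPT}_L\ge2\varepsilon$. The second leads to a *decoy*: an infinite tree with $b$ reactions per molecule, $a$ reactants per reaction and nothing buyable.

The SSP is zero until a tip is expanded, and tips have $\alpha\le pt$. By induction upwards from the frontier, the condition on $x$ shows that every visible decoy molecule has a feasible partial plan with probability at least $x$. So, while the SSP is zero, a frontier molecule at depth $j$ within the decoy has
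$$\alpha\ge p\,(px^{a-1})^j .$$
Every decoy molecule with $(px^{a-1})^j>t$ is therefore expanded before any tip, since otherwise it or an ancestor would be on the frontier with a larger score. There are at least $t^{-\gamma_-}/(ab)$ such molecules.

**Part 3.** Again give the target two single-reactant reactions. One leads to an infinite $b$-ary single-reactant decoy. The other leads to a complete tree of height $D=\lfloor\log_{2b}L\rfloor$, with $b$ reactions per molecule, two reactants per reaction and buyable leaves. Expanding the target and this tree takes at most $(2b)^D\le L$ expansions. By induction on height, it gives SSP at least $px$.

Call a molecule *solved* if it has a revealed plan with buyable leaves. Let $w(m)$ be the least number of reactions in a partial plan for $m$. This number never decreases.

We claim that if the target is unsolved, and the next expansion first solves a molecule $m$ of height $j\ge1$ in the complete tree, then just before that expansion
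$$w(m)\ge2^{j-1}-1 .$$
The case $j=1$ is trivial. For $j\ge2$, the expansion occurs below one reaction $r$ of $m$. One reactant of $r$ is first solved by this expansion, and the other was solved earlier. By induction and monotonicity, both have $w\ge2^{j-2}-1$.

Since the target is unsolved, all its partial plans contain a frontier molecule. The expanded molecule therefore lies on a smallest partial plan for the target. The part of this plan below $m$ is a smallest partial plan for $m$, and it uses $r$. Thus $w(m)\ge1+2(2^{j-2}-1)$, proving the claim.

Just before the target is solved, its smallest partial plan consequently has at least $2^{D-1}$ reactions. All $b^{2^{D-1}-2}$ molecules at depth $2^{D-1}-2$ within the decoy must already be expanded. Until then the SSP is zero. Since $2^D\ge L^{1/\log_2(2b)}/2$, the bound follows. ∎

### A.5 Proof of Theorem 6.2

We first construct a *trap*: an infinite acyclic graph with nothing buyable, in which every molecule is reached from the root with probability bounded away from zero.

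Take the infinite chain of Lemma A.2 with $H=H_0$ and $s_j=j+1$. In every bundle, the average probability of being reached is at least $c_*/2$. Call a bundle molecule *strong* if this probability is at least $c_*/4$. At least a fraction $c_*/4$ of each bundle is strong.

Since $|U_{j+1}|\le4|U_j|$, we can assign every molecule of $U_{j+1}$ to a strong molecule of $U_j$, with at most $\lceil16/c_*\rceil$ assigned to each. For each strong molecule, give the last molecule on one path of its fan a second reaction. Let this reaction lead, through a binary tree of new molecules of bounded height, to all the assigned molecules.

These additions preserve acyclicity and the profile, and cannot decrease any probability of being reached. Every molecule now lies at most a constant number $R$ of reactions below a strong molecule. By acyclicity, those reactions are independent of whether the strong molecule is reached. So every molecule of the trap is reached with probability at least
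$$\tau=p^Rc_*/4>0 .$$

Choose $n\ge1$ with $p^n<h_0p\tau$. Give the target $b$ single-reactant reactions. One leads to the trap. Each of the others leads to its own complete $b$-ary single-reactant tree of height $n$ with buyable leaves.

In one such tree, the number $Z$ of leaves reached from its root satisfies $\mathbb EZ^2\le(\mathbb EZ)^2\sum_{i=0}^n(bp)^{-i}$. Thus $\mathbb P[Z>0]\ge1-1/(bp)$. Each of these $b-1$ branches therefore succeeds independently with probability at least $p-1/b$. Expanding all of them gives the claimed bound on $\mathrm{OPT}_L$.

Finally, list the trap's molecules stage by stage in topological order. At any time after the target is expanded, the first unexpanded molecule in this list has all its ancestors expanded. It is on the frontier, and every path to it is revealed. While the SSP is zero, its score is therefore at least $h_0p\tau$.

To make the SSP positive, retro-fallback must expand the parent of a buyable leaf. Such a molecule is $n$ reactions from the target, so its score is at most $p^n<h_0p\tau$. It is never selected. ∎
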